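# A complexity dichotomy for adaptive capacity expansion in multi-product, multi-machine manufacturing systems

Claude

*Autonomous unpublished manuscript*

We study machine purchases over a finite horizon in a plant with exogenous stochastic demand, lost sales and no inventories. Purchases are irreversible, have type-dependent lead times, cost no more when deferred, and may respond to everything observed so far. A production rule chooses the output from the demand and the set of feasible plans. We classify all such rules. If the rule makes machines complements, a randomized policy within a factor $1+\varepsilon$ of the best adaptive policy can be run from a conditional simulator of demand. For fixed $\varepsilon$, the work is polynomial in the horizon, the size of the plant, and the ratio of the largest one-period demand value to the smallest purchase cost. For every other rule, even the one-period problem is NP-hard to approximate within some constant factor, provided that machine requirements may vary by scenario. With two or more product families, every Pareto-efficient rule is hard. Among rules that are independent of irrelevant alternatives, the complementary ones are exactly those that produce along a monotone path, as proportional production does.

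## 1. Introduction

A semiconductor fab runs several product families over dozens of tool types. The tools are expensive and must be ordered months ahead, while forecasts are still changing. Zhang *et al.* (2004) reduced a large version of the resulting purchase problem to a minimum cut. Their reduction rests on three modeling choices.

- Purchases fixed in advance: the whole plan is chosen in period 1. Later information enters only through replanning, for which no guarantee is given.
- Demand on rays: in each period, demand lies on finitely many given rays.
- Proportional production: when capacity is short, output is scaled back along the demand ray, even if the remaining capacity could serve some families further.

We ask which of these choices is responsible for tractability. The first two can be dropped at the price of a factor $1+\varepsilon$. Given a conditional simulator and a polynomial bound on the ratio of demand value to tool cost, we obtain a polynomial-time approximation scheme for the fully adaptive problem. It allows any number of tool types, unequal lead times, and arbitrary dependence across products and periods. The best earlier guarantee that we know for general adaptive multi-product expansion is the factor two of Truong and Roundy (2011).

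The third choice is essential. The scheme works for every rule under which relaxing one capacity constraint never lowers the value of relaxing another. We call these rules *complementary*. When tool requirements may vary by scenario, every other rule gives a problem that is hard to approximate. Under four standard axioms, proportional production is the only complementary rule.

The main technical step is an algorithm for multi-stage problems whose cost is the sum of an increasing and a decreasing submodular function. It makes $O(1/\varepsilon^2)$ sweeps over the decisions, and each sweep adds one level of nested simulation. The depth of nesting is therefore independent of the horizon and of the number of tools. The exponent in the running time is large, so this is a result about complexity rather than a practical procedure.

Section 2 discusses earlier work. Sections 3 and 4 give the model and the main theorems, Section 5 develops the algorithm, and Section 6 concludes. The remaining proofs are in the appendices.

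## 2. Literature review

Huh *et al.* (2006) extend the model of Zhang *et al.* (2004) to several capacity allocation policies and solve it heuristically. Eberly and Van Mieghem (1997) describe the structure of optimal adaptive investment in several factors. Ahmed and Sahinidis (2003) and Huang and Ahmed (2009) give asymptotically optimal methods on explicit scenario trees, whose size is typically exponential in the horizon.

The closest work is Truong and Roundy (2011). They extend cost balancing, introduced for inventory control by Levi *et al.* (2007), to many tools and products. They obtain a factor of two under what they call monotone production, and also under revenue-maximizing production. The single-layer case of our algorithm is a balancing policy of this kind. We do not improve their factor for revenue maximization, which is on the hard side of the dichotomy.

Swamy and Shmoys (2012) give sampling-based schemes for a fixed number of stages. For long horizons, Chen and Goldberg (2018) approximate optimal stopping by nested simulation of bounded depth. Cetin *et al.* (2025) and Zhang and Jaillet (2025) evaluate gradient iterations recursively along the observed path, and we borrow this way of implementing an iterative method. Their errors are additive, of order $\varepsilon T$, under sparsity or Lipschitz assumptions. Cetin *et al.* cover bipartite independent sets in graphs of bounded degree, a close relative of the cut problem here. Our error is relative to the optimal cost, and no degree bound is needed.

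Without uncertainty, our objective is the dual of polymatroid intersection (Edmonds, 1970). The idea of a number of passes that depends only on $\varepsilon$ comes from streaming algorithms for matching (Kapralov, 2013; Assadi *et al.*, 2021). Blikstad and Tu (2025) give a related auction for matroid intersection. Our potential evaluates costs on unions with an optimal set, a familiar device in submodular maximization (Buchbinder *et al.*, 2015).

The hardness proof applies the known principle that a non-submodular Boolean cost, together with unary costs, is intractable (Cohen *et al.*, 2006). Production rules are bargaining solutions in another language. Proportional and monotone path solutions were characterized axiomatically by Kalai (1977) and Thomson and Myerson (1980). Theorem 2 reaches such rules from complementarity, without an efficiency axiom.

## 3. Notation and demand model

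We keep much of the notation of Zhang *et al.* (2004).

- $t\in\{1,\dots,T\}$ indexes periods.
- $m\in\{1,\dots,M\}$ indexes tool types, and $\lambda(m)\ge0$ is the lead time of type $m$.
- $k\in\{1,\dots,K\}$ indexes product families.
- $j=(m,\nu)$ is the $\nu$th candidate tool of type $m$. There are $J$ candidates in all.
- $\mathbf D(t)\ge\mathbf 0$ is the demand vector in period $t$.
- $\mathbf U(t)\ge\mathbf 0$ is the $M\times K$ utilization matrix in period $t$.
- $\mathbf c$ is the vector of unit lost sales costs, all strictly positive.

Numerical data are rational, so that statements about complexity make sense.

**Assumption 1.** (Simulated demand) There is an information process $\xi=(\xi_1,\dots,\xi_{T+1})$ whose law does not depend on our decisions. Orders in period $t$ may depend on $\xi_1,\dots,\xi_t$. Both $\mathbf D(t)$ and $\mathbf U(t)$ are known functions of $\xi$. Given any history, a simulator returns an independent draw of $\xi$ from its conditional law.

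The process may contain past demands, forecasts and news about technology. If $\xi_1,\dots,\xi_T$ are constant, all purchases are effectively fixed in advance.

## 4. Optimization model

### 4.1. *Assumptions*

**Assumption 2.** (Purchases) Every tool type has positive initial capacity. Each candidate adds a known positive capacity, and the candidates of a type are ordered in sequence. A type $m$ tool ordered in period $t$ is available from period $t+\lambda(m)$ onward. Making tool $j$ available from period $s$ costs $\sum_{t=s}^T\mu(j,t)$, where $\mu(j,t)\ge0$ and $\mu_0=\min_j\mu(j,T)>0$.

A *constraint* is a set $\{\mathbf p:\mathbf w\cdot\mathbf p\le1\}$ with rational $\mathbf w\ge\mathbf 0$. A *capacity set* for demand $\mathbf d$ is the intersection of the box $[\mathbf 0,\mathbf d]$ with finitely many constraints. A *production rule* is any map $F$ that selects a plan $F(\mathbf d,C)\in C$ from each capacity set $C$.

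**Assumption 3.** (Production) With capacity vector $\boldsymbol\kappa(t)$, output in period $t$ is $F(\mathbf D(t),C)$, where
$$C=\{\mathbf p\in[\mathbf 0,\mathbf D(t)]:\mathbf U(t)\mathbf p\le\boldsymbol\kappa(t)\}.$$
Unmet demand is lost, and nothing is stored.

Let OPT be the infimum, over all adaptive policies, of expected purchase costs plus lost sales costs.

### 4.2. *Lost sales costs*

We suppress $\mathbf d$ and write $v(C)=\mathbf c\cdot F(C)$ for revenue. The lost sales cost is $\mathbf c\cdot\mathbf d-v(C)$. The rule is *complementary* if
$$v(C)+v(C\cap G\cap G')\ \ge\ v(C\cap G)+v(C\cap G')\tag{1}$$
for all demands, capacity sets $C$, and constraints $G,G'$.

For a set function $H$, write $H(i\mid A)=H(A\cup\{i\})-H(A)$. Recall that $H$ is submodular if $H(i\mid A)\ge H(i\mid A')$ whenever $A\subseteq A'$ and $i\notin A'$. It suffices to check this when $A'$ has one more element than $A$.

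Thus Equation (1) says that, for every finite list of constraints $G_i$, the function
$$Y\mapsto v(C)-v\Big(C\cap\bigcap_{i\in Y}G_i\Big)\tag{2}$$
is submodular. Taking $G=G'$ in Equation (1) shows that this function is also non-decreasing.

We call $F$ a *path rule* if, for each $\mathbf d$, there is a set $\mathcal P_{\mathbf d}$, totally ordered by the componentwise order, such that $F(C)$ is the greatest element of $\mathcal P_{\mathbf d}\cap C$. Proportional production with equal fill rates uses the segment from $\mathbf 0$ to $\mathbf d$. Production along a ray from a point $\mathbf b\le\mathbf d$ uses the broken line from $\mathbf 0$ through $\mathbf b$ to $\mathbf d$.

A rule is *independent of irrelevant alternatives* (IIA) if $F(C)\in C'\subseteq C$ implies $F(C')=F(C)$. Any rule that picks the best feasible plan under a strict ranking is IIA, even if the ranking depends on $\mathbf d$.

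### 4.3. *Variables and the objective function*

Let $\mathcal E=\{(j,t):j=(m,\nu),\ \lambda(m)<t\le T\}$. Accepting $(j,t)$ means that tool $j$ is available in period $t$. This decision is due in period $t-\lambda(m)$.

Accepting $((m,\nu),t)$ forces $((m,\nu'),t')$ for all $\nu'\le\nu$ and $t'\ge t$. Let $\operatorname{cl}X$ be the set of elements forced by $X\subseteq\mathcal E$. The feasible purchase plans are the sets with $X=\operatorname{cl}X$.

Let $C_t$ be the capacity set in period $t$ when all of $\mathcal E$ is accepted. For $j=(m,\nu)$, let $G_{jt}$ be the type $m$ constraint in period $t$ when only the first $\nu-1$ candidates are present. Define
$$H(X)=\sum_{(j,t)\in\operatorname{cl}X}\mu(j,t),\qquad L(Y)=\sum_t\Big[v(C_t)-v\Big(C_t\cap\bigcap_{j:(j,t)\in Y}G_{jt}\Big)\Big].\tag{3}$$
Also put $L_0=\sum_t[\mathbf c\cdot\mathbf D(t)-v(C_t)]\ge0$. Both $L$ and $L_0$ depend on $\xi$.

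**Lemma 1.** *Let $F$ be complementary.*

(i) *On every path, $H$ and $L$ are non-decreasing, submodular, and zero on the empty set.*

(ii) *The plan $\operatorname{cl}X$ costs at most $H(X)+L(\mathcal E\setminus X)+L_0$, with equality if $X=\operatorname{cl}X$.*

(iii) *If each element's membership in $X$ is decided by its due date, the same is true of $\operatorname{cl}X$.*

**Proof.** The function $H$ is the weight of a union of sets, and $L$ is a sum of functions of the form (2). This proves (i).

If $X=\operatorname{cl}X$, the first missing tool of each type supplies the actual constraint for that type, so equality holds in (ii). Replacing a general $X$ by $\operatorname{cl}X$ preserves $H(X)$ and cannot increase $L(\mathcal E\setminus X)$.

For (iii), an element is forced only by elements of the same type whose due dates are no later. ■

### 4.4. *Main results*

We count simulator calls, evaluations of $F$, random draws and arithmetic operations as single steps.

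**Theorem 1.** *Fix $K$, $\mathbf c$ and a production rule $F$, and let Assumptions 1–3 hold.*

(i) *Suppose that $F$ is complementary, and that $\mathbf c\cdot\mathbf D(t)\le\Lambda\mu_0$ always holds for a known $\Lambda\ge1$. For every $0<\varepsilon\le1/2$, there is a randomized policy with expected cost at most $(1+\varepsilon)\mathrm{OPT}$ that runs in*
$$\operatorname{poly}(K,M)\,(JT\Lambda/\varepsilon)^{O(1/\varepsilon^2)}$$
*steps. The same algorithm serves for all $K$, $\mathbf c$ and complementary $F$.*

(ii) *Suppose that $F$ is not complementary. Then, for some $\varepsilon_F>0$, it is NP-hard to find a plan of cost at most $(1+\varepsilon_F)\mathrm{OPT}$. This holds with $T=1$, zero lead times, $\Lambda=O(J)$, and an explicit list of equally likely scenarios that differ in their utilization matrices.*

Unless NP = RP, a rule therefore admits a scheme as in part (i) if and only if it is complementary. Part (i) is proved in Section 5 and part (ii) in Appendix B. The next theorem, proved in Appendix C, describes the complementary rules.

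**Theorem 2.**

(i) *Every path rule is complementary. Every complementary IIA rule is a path rule.*

(ii) *For every complementary rule, strictly positive demand $\mathbf d$, and $\eta>0$, some capacity set of the form $[\mathbf 0,\mathbf p]$, with $\mathbf p$ strictly positive, has revenue at most $(1/K+\eta)\,\mathbf c\cdot\mathbf p$.*

(iii) *Some complementary rule always earns at least $1/K$ of the maximum feasible revenue.*

**Corollary 1.** *If $K\ge2$, Theorem 1(ii) applies to every Pareto-efficient rule.*

**Proof.** Such a rule selects $\mathbf p$ from $[\mathbf 0,\mathbf p]$, so it is not complementary by Theorem 2(ii). ■

This covers revenue maximization and proportional fairness. It also covers lexicographic max-min fill rates, which is proportional production followed by an even distribution of the leftover capacity.

**Corollary 2.** *Suppose that a rule is IIA, commutes with permutations of the families, commutes with changes of their units of measure, and never selects a plan that can be strictly increased in every coordinate. If it is complementary, then it is proportional production with equal fill rates at every strictly positive demand.*

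**Proof.** Change units so that $\mathbf d=(1,\dots,1)$. By Theorem 2(i), the selected plans form a chain. This chain is invariant under permutations. A vector comparable with one of its permutations equals that permutation, so the chain lies on the diagonal. The last hypothesis makes the rule select the largest feasible diagonal point. ■

## 5. The approximation scheme

### 5.1. *A general problem*

Number the decisions $1,\dots,n$ in order of due date. Write $\xi_{[i]}$ for the history available when decision $i$ is due. A policy chooses a set $X\subseteq\mathcal E=\{1,\dots,n\}$, deciding on $i$ from $\xi_{[i]}$ and independent randomization.

**Theorem 3.** *On each path $\xi$, let $H$ and $L$ be non-decreasing submodular functions that vanish on the empty set, and put*
$$f(X)=H(X)+L(\mathcal E\setminus X).$$
*Suppose that $H(\{i\})=a_i>0$ is a known constant and that $L(\{i\})\le\Lambda a_i$ for every $i$, where $\Lambda\ge1$ is known. For $0<\varepsilon\le1/2$, there is a randomized policy $X$ such that*
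$$E f(X)\le(1+\varepsilon)E f(X^*)$$
*for every policy $X^*$. It uses $(n\Lambda/\varepsilon)^{O(1/\varepsilon^2)}$ conditional simulator calls, evaluations of $H$ and $L$, and other steps.*

We use the parameters
$$q=\lceil3/\varepsilon\rceil,\qquad R=q^2,\qquad\delta=\frac1{2nq(q+1)},\qquad N=\Big\lceil\big(4q^2\Lambda/\delta^2\big)^2\Big\rceil.$$

### 5.2. *Ledgers and sweeps*

There are $q$ layers. Layer $l$ holds two subsets of $\mathcal E$: a ledger $A_l$ of accepted decisions and a ledger $B_l$ of declined ones. The two may overlap. All ledgers start empty. Sweep $r=1,\dots,R$ has two steps.

*Step 1.* For $i=1,\dots,n$, choose a *mark* $z_i^r\in\{0,\dots,q\}$. Add $i$ to $A_l$ for every $l\le z_i^r$, and to $B_l$ for every $l>z_i^r$.

*Step 2.* Shift the two rows of ledgers in opposite directions:
$$(A_1,\dots,A_q)\leftarrow(A_2,\dots,A_q,\emptyset),\qquad(B_1,\dots,B_q)\leftarrow(\emptyset,B_1,\dots,B_{q-1}).$$

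At the outset, the policy draws $(r,l)$ uniformly from $\{1,\dots,R\}\times\{1,\dots,q\}$. It then implements
$$X^{r,l}=\{i:z_i^r\ge l\}.$$

The ledgers met by decision $i$ in sweep $r$ depend on later decisions in earlier sweeps. The planner cannot observe them when $i$ is due, and must simulate them.

### 5.3. *Choosing the marks*

When decision $i$ is due, we compute $z_i^1,\dots,z_i^R$ in that order. The *record* for $(r,i)$ consists of $\xi_{[i]}$ and the marks $z_{i'}^{r'}$ with $r'\le r$, $i'\le i$ and $(r',i')\ne(r,i)$.

A *rollout* from this record draws a path conditional on $\xi_{[i]}$ and keeps the recorded marks. Along the drawn path, it computes the marks with $r'<r$ and $i'>i$, using the present procedure with fresh randomness. The recursion ends because the sweep number falls. A rollout determines $H$, $L$, and all the ledgers just before decision $i$ of sweep $r$.

To compute $z_i^r$, take $N$ independent rollouts. Let $\hat h_l$ and $\hat g_l$ be their averages of $H(i\mid A_l)$ and $L(i\mid B_l)$. For $y\in[0,q]$, put $\pi_l=\min\{1,(y-l+1)^+\}$. Choose $y$ to solve the balance equation
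$$\sum_{l=1}^q\pi_l(\hat h_l+\delta a_i)=\sum_{l=1}^q(1-\pi_l)\hat g_l.\tag{4}$$
Both sides are continuous and linear between integers. The left side increases strictly from zero, and the right side is non-increasing and ends at zero. Hence the solution is unique and easy to find.

Finally, round $y$ at random to an adjacent integer $z_i^r$ with mean $y$. Given the rollouts, $z_i^r\ge l$ has probability $\pi_l$.

Call all the randomness used in computing one mark its *seed*. The seeds of the marks on the actual path are independent of one another and of $\xi$.

**Lemma 2.** *Each $X^{r,l}$ is a valid policy. Given the record for $(r,i)$, the actual path and the ledgers just before $(r,i)$ have the law of a rollout and are independent of the seed of $(r,i)$. Computing all the marks takes at most $(1+nN)^R$ rollouts, including nested ones.*

**Proof.** By induction, $z_i^r$ is a function of $\xi_{[i]}$ and the seeds with $r'\le r$ and $i'\le i$. This proves validity.

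It also shows that, given the record, $\xi$ has its conditional law given $\xi_{[i]}$, and the seeds with $i'>i$ are still fresh. The actual marks with $r'<r$ and $i'>i$ are produced from these exactly as in a rollout. Neither they nor the record use the seed of $(r,i)$.

Let $w_r$ be the number of rollouts needed for the first $r$ sweeps on one path. Then $w_0=0$ and $w_r\le w_{r-1}+nN(1+w_{r-1})$. Hence $1+w_R\le(1+nN)^R$. ■

### 5.4. *Analysis*

Fix a policy $X^*$. By conditioning on its randomization, we may assume that it is deterministic. Put $Y^*=\mathcal E\setminus X^*$, $Z^*=Ef(X^*)$ and $\theta_l=l/(q+1)$.

On each path we follow the ledgers in the order of Section 5.2, using the potential
$$\Psi=\sum_{l=1}^q\big[H(A_l\cup X^*)-(1-\theta_l)H(A_l)\big]+\sum_{l=1}^q\big[L(B_l\cup Y^*)-\theta_lL(B_l)\big].$$
Initially $\Psi=qf(X^*)$. By monotonicity, the two brackets are at least $\theta_lH(A_l\cup X^*)$ and $(1-\theta_l)L(B_l\cup Y^*)$, respectively. Since $\sum_l\theta_l=q/2$, we always have
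$$\Psi\ge\frac q2f(X^*).\tag{5}$$

**Lemma 3.** *Step 2 of sweep $r$ increases $\Psi$ by at most*
$$f(X^*)-\frac1{q+1}\sum_{l=1}^qf(X^{r,l}).$$

**Proof.** Moving $A_l$ down one layer lowers its term by $H(A_l)/(q+1)$. Discarding $A_1$ removes a term that is at least $H(A_1)/(q+1)$. Likewise, moving $B_l$ up one layer, or discarding it when $l=q$, lowers $\Psi$ by at least $L(B_l)/(q+1)$. The two new empty ledgers contribute $H(X^*)+L(Y^*)=f(X^*)$.

At the end of Step 1, $A_l$ contains $X^{r,l}$ and $B_l$ contains its complement. Thus $H(A_l)+L(B_l)\ge f(X^{r,l})$. ■

**Lemma 4.** *Processing one decision in Step 1 increases $E\Psi$ by at most $Z^*/(2nq)$.*

**Proof.** Consider decision $i$ of sweep $r$, and condition on its record. Let $x=1$ if $i\in X^*$, and $x=0$ otherwise. The record determines $x$, because $X^*$ is a policy.

Submodularity and monotonicity give
$$H(i\mid A_l\cup X^*)\le(1-x)H(i\mid A_l),\qquad L(i\mid B_l\cup Y^*)\le xL(i\mid B_l).$$
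So adding $i$ to $A_l$ increases $\Psi$ by at most $(\theta_l-x)H(i\mid A_l)$. Adding it to $B_l$ increases $\Psi$ by at most $(x-\theta_l)L(i\mid B_l)$.

Let $h_l$ and $g_l$ be the conditional means of $H(i\mid A_l)$ and $L(i\mid B_l)$. By Lemma 2, the conditional expected increase is at most the mean, over the rollouts, of
$$\Delta=\sum_l(\theta_l-x)\big[\pi_lh_l-(1-\pi_l)g_l\big].$$
Compare this with
$$\hat\Delta=\sum_l(\theta_l-x)b_l,\qquad b_l=\pi_l(\hat h_l+\delta a_i)-(1-\pi_l)\hat g_l.$$
Let $l^*=\max\{1,\lceil y\rceil\}$. Then $b_l\ge0$ for $l<l^*$ and $b_l\le0$ for $l>l^*$. Equation (4) says that $\sum_lb_l=0$. Consequently, for either value of $x$,
$$\hat\Delta=\sum_l(\theta_l-\theta_{l^*})b_l\le0.$$

It remains to bound the sampling error. Let $\sigma$ be the conditional mean of $L(\{i\})$. Appendix A shows that, given the record,
$$E[\Delta-\hat\Delta]\le(q+1)\delta\,\big[xa_i+(1-x)\sigma\big].\tag{6}$$
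If $x=1$, then $a_i\le H(X^*)$. If $x=0$, then $L(\{i\})\le L(Y^*)$. Averaging over records bounds the increase by $(q+1)\delta Z^*=Z^*/(2nq)$. ■

**Proof of Theorem 3.** Sum Lemmas 3 and 4 over all sweeps and use Equation (5):
$$\frac q2Z^*\le qZ^*+R\Big(1+\frac1{2q}\Big)Z^*-\frac1{q+1}\sum_{r,l}Ef(X^{r,l}).$$
Since $R=q^2$, the expected cost of our policy is
$$\frac1{qR}\sum_{r,l}Ef(X^{r,l})\le\frac{q+1}q\Big(1+\frac1{2q}+\frac q{2R}\Big)Z^*=\Big(1+\frac1q\Big)^2Z^*\le(1+\varepsilon)Z^*.$$
Apart from its nested calls, a rollout takes one simulator call, $O(q)$ function evaluations and $\operatorname{poly}(n,q)$ other steps. As $N=O(\Lambda^2n^4q^{12})$, Lemma 2 gives the running time. ■

**Proof of Theorem 1(i).** Use the functions in Equation (3), for which $n\le JT$. For $i=(j,t)$ we have $H(\{i\})\ge\mu_0$ and $L(\{i\})\le\mathbf c\cdot\mathbf D(t)\le\Lambda\mu_0$. By Lemma 1(i), Theorem 3 applies.

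Implement the closure of the set that it chooses. By Lemma 1(ii) and (iii), this is a feasible policy with expected cost at most
$$(1+\varepsilon)(\mathrm{OPT}-EL_0)+EL_0\le(1+\varepsilon)\mathrm{OPT}.\qquad■$$

Polynomial dependence on a cost ratio such as $\Lambda$ is usual in sampling models, because rare expensive scenarios must be detected (Shmoys and Swamy, 2006).

Unbounded demand can be treated by truncation. Choose any $\Lambda\ge1$, and omit from $L$ each period in which $\mathbf c\cdot\mathbf D(t)>\Lambda\mu_0$. The same proof gives expected cost at most
$$(1+\varepsilon)\mathrm{OPT}+\sum_tE\big[\mathbf c\cdot\mathbf D(t)\,1\{\mathbf c\cdot\mathbf D(t)>\Lambda\mu_0\}\big].$$
For log-normal demand, the extra term decays faster than any power of $\Lambda$.

## 6. Conclusions

In the model studied here, the production rule decides whether capacity expansion can be approximated arbitrarily well. Under a complementary rule and a polynomially bounded cost ratio, near-optimal adaptive purchasing takes polynomial time, whatever the lead times and the dependence in demand. Under any other rule, one period with uncertain tool requirements is already hard. With two or more families, the idle capacity left by proportional production cannot be fully removed without crossing this boundary.

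Three questions remain open. We do not know whether the running time can be made polynomial in $1/\varepsilon$. Our hardness proof does not cover a fixed number of families together with a deterministic utilization matrix. Finally, tool retirements and inventories fall outside our reduction to Theorem 3.

## Appendices

### Appendix A: Proof of Equation (6)

All expectations are conditional on the record. The estimates $\hat h_l$ and $\hat g_l$ are unbiased by Lemma 2. By submodularity, their summands lie in $[0,a_i]$ and $[0,\Lambda a_i]$, respectively.

Suppose first that $x=1$. Then
$$E[\Delta-\hat\Delta]\le\sum_l\big(E|h_l-\hat h_l|+E|g_l-\hat g_l|+\delta a_i\big)\le\frac{2q\Lambda a_i}{\sqrt N}+q\delta a_i\le(q+1)\delta a_i.$$

Now suppose that $x=0$. Here the error must be small relative to $\sigma$, which may be much smaller than $a_i$. Put $e_l=h_l+g_l-\hat h_l-\hat g_l$. Expanding the definitions gives
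$$\Delta-\hat\Delta=\sum_l\theta_l(\hat g_l-g_l)+\sum_l\theta_l\pi_l(e_l-\delta a_i).$$
The first sum has mean zero, and the second is at most $\sum_l\pi_l|e_l|$.

Let $\sigma_s$ be the value of $L(\{i\})$ in rollout $s$, and let $\hat\sigma$ be the average of these values. Since $\hat g_l\le\hat\sigma$, Equation (4) gives
$$\pi_l\le\frac{q\hat\sigma}{\delta a_i}.$$
The variable $e_l$ is an average of $N$ independent centered terms, each at most $2\Lambda a_i$ in absolute value. Separating the first term from the rest,
$$E\big[|e_l|\ \big|\ \text{rollout }1\big]\le2\Lambda a_i\Big(\frac1N+\frac1{\sqrt N}\Big)\le\frac{4\Lambda a_i}{\sqrt N}.$$
By symmetry of the rollouts, $E[\hat\sigma|e_l|]=E[\sigma_1|e_l|]\le4\Lambda a_i\sigma/\sqrt N$. Therefore
$$E[\Delta-\hat\Delta]\le\frac{4q^2\Lambda}{\delta\sqrt N}\,\sigma\le\delta\sigma.\qquad■$$

### Appendix B: Proof of Theorem 1(ii)

We use the following result of Alimonti and Kann (2000). For some $\varepsilon_0>0$, it is NP-hard to find an independent set of at least $1-\varepsilon_0$ times the maximum size in a cubic graph.

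Since $F$ is not complementary, there are $\mathbf d$, $C$, $G$ and $G'$ with
$$\gamma=v(C\cap G)+v(C\cap G')-v(C)-v(C\cap G\cap G')>0.$$
One of $C\cap G$ and $C\cap G'$ has positive revenue; call it $C'$. Choose a rational $s$ with $0<s<v(C')$, and put $G''=\{\mathbf p:\mathbf c\cdot\mathbf p\le s\}$. Then
$$\beta=v(C')-v(C'\cap G'')>0.$$
These objects do not depend on the graph.

**Tools.** Given a cubic graph with $J$ vertices, create one tool type for each vertex $u$. It has capacity one and a single candidate, whose purchase is indicated by $x_u$. The candidate is large enough to make any of $G,G',G''$ redundant on $[\mathbf 0,\mathbf d]$.

Add a fixed number of types of capacity one, with no candidates, to impose $C$ or $C'$. Demand is $\mathbf d$ in every scenario. A type that a scenario does not mention has a zero utilization row in it.

**Edge scenarios.** For each ordered pair $(u,u')$ of adjacent vertices, create a scenario in which $C$ is imposed, type $u$ imposes $G$, and type $u'$ imposes $G'$. Its lost sales cost is a function of two binary variables. Written as a multilinear polynomial, it has coefficient $\gamma$ on $x_ux_{u'}$. The two scenarios of an edge therefore have total cost
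$$\alpha_0+\alpha(x_u+x_{u'})+2\gamma x_ux_{u'}$$
for constants $\alpha_0$ and $\alpha$.

**Vertex scenarios.** Fix a positive integer $w$ with $w\beta-3\alpha>2\gamma$. For each vertex $u$, create $w$ scenarios in which $C'$ is imposed and type $u$ imposes $G''$. Buying tool $u$ saves $\beta$ in each of them.

**Prices.** There are $S=(3+w)J$ scenarios. They are equally likely and are revealed after the purchases. Fix a rational $\pi>0$ such that
$$\rho=w\beta-3\alpha-\pi\in(0,2\gamma),$$
and price every candidate at $\pi/S$. The instance has polynomial size, and we can take $\Lambda=O(J)$.

Let $e(X)$ be the number of edges inside the purchased set $X$. For a constant $\Gamma>0$,
$$S\cdot\operatorname{cost}(X)=\Gamma J-\rho|X|+2\gamma e(X).$$
Removing a vertex that has a neighbor in $X$ lowers this quantity, since $\rho<2\gamma$. Any plan can thus be converted in polynomial time to an independent set of no greater cost.

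It follows that $S\cdot\mathrm{OPT}=\Gamma J-\rho I^*$, where $I^*\ge J/4$ is the maximum size of an independent set. A plan of cost at most $(1+\varepsilon_F)\mathrm{OPT}$ yields an independent set of size at least
$$I^*-\frac{\varepsilon_F\Gamma J}\rho\ge\Big(1-\frac{4\varepsilon_F\Gamma}\rho\Big)I^*.$$
Taking $\varepsilon_F=\varepsilon_0\rho/(4\Gamma)$ completes the proof. ■

By Markov's inequality, a randomized plan with expected cost at most $(1+\varepsilon_F/2)\mathrm{OPT}$ meets this target with probability at least $1/2$. A randomized approximation scheme would therefore imply NP = RP.

Random utilization can also be traded for more families. Give each scenario its own copy of the $K$ families, and give all other copies zero demand in that scenario. The utilization matrix is then deterministic. The proof applies to any rule for the larger plant that acts as $F$ whenever only one copy has demand.

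### Appendix C: Proof of Theorem 2

Fix the demand $\mathbf d$ throughout.

**Part (i).** Let $F$ be a path rule. By symmetry, assume that $F(C\cap G)\le F(C\cap G')$. Capacity sets are closed downward within the non-negative orthant, so $F(C\cap G)$ lies in $C\cap G\cap G'$ and is selected there. Also $F(C)\ge F(C\cap G')$. These two facts give Equation (1).

Conversely, let $F$ be complementary and IIA. Take capacity sets $C_1,C_2\subseteq C$, and list their constraints with disjoint index sets. Submodularity of the function (2) gives
$$v(C_1)+v(C_2)\le v(C)+v(C_1\cap C_2).\tag{A1}$$

Let $\mathcal P$ be the set of all plans that $F$ selects at demand $\mathbf d$, and take $\mathbf p,\mathbf p'\in\mathcal P$. Choose rational vectors $\bar{\mathbf p}$ and $\bar{\mathbf p}'$ that exceed them in every coordinate. By IIA, there are capacity sets $C_1\subseteq[\mathbf 0,\bar{\mathbf p}]$ and $C_2\subseteq[\mathbf 0,\bar{\mathbf p}']$ from which $F$ selects $\mathbf p$ and $\mathbf p'$.

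Apply Equation (A1) with
$$C=\big\{\mathbf x\in[\mathbf 0,\mathbf d]:\mathbf c\cdot\mathbf x\le\max(\mathbf c\cdot\bar{\mathbf p},\mathbf c\cdot\bar{\mathbf p}')\big\}.$$
Writing $\wedge$ for the componentwise minimum, we obtain
$$\mathbf c\cdot\mathbf p+\mathbf c\cdot\mathbf p'\le\max(\mathbf c\cdot\bar{\mathbf p},\mathbf c\cdot\bar{\mathbf p}')+\mathbf c\cdot(\bar{\mathbf p}\wedge\bar{\mathbf p}').$$
Let $\bar{\mathbf p}\to\mathbf p$ and $\bar{\mathbf p}'\to\mathbf p'$. Then
$$\min(\mathbf c\cdot\mathbf p,\mathbf c\cdot\mathbf p')\le\mathbf c\cdot(\mathbf p\wedge\mathbf p').$$
Because $\mathbf c$ is strictly positive, $\mathbf p\wedge\mathbf p'$ equals $\mathbf p$ or $\mathbf p'$. Hence $\mathcal P$ is a chain.

Now let $C$ be any capacity set, and let $\mathbf p=F(C_1)$ lie in $C$. IIA gives $F(C\cap C_1)=\mathbf p$, and monotonicity of revenue gives $v(C)\ge\mathbf c\cdot\mathbf p$. Since $F(C)$ and $\mathbf p$ are comparable, $F(C)\ge\mathbf p$. Thus $F(C)$ is the greatest element of $\mathcal P\cap C$.

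**Part (ii).** Choose rationals $0<\tau<s\le\min_kc_kd_k$. For $I\subseteq\{1,\dots,K\}$, let $C_I$ be the capacity set defined by
$$\mathbf c\cdot\mathbf p\le s+K\tau,\qquad c_kp_k\le s\ \text{ for all }k,\qquad c_kp_k\le\tau\ \text{ for }k\notin I.$$
Complementarity makes $I\mapsto v(C_I)$ supermodular, so
$$\sum_k\big[v(C_{\{k\}})-v(C_\emptyset)\big]\le v(C_{\{1,\dots,K\}})-v(C_\emptyset)\le s+K\tau.$$
Since $v(C_\emptyset)\le K\tau$, some $k$ has $v(C_{\{k\}})\le s/K+(K+1)\tau$. The set $C_{\{k\}}$ is a box whose upper corner is strictly positive and has revenue at least $s$. Taking $\tau\le\eta s/(K+1)$ proves the claim.

**Part (iii).** Let $F^k$ be the path rule that first moves along axis $k$ up to $d_k$ and then moves straight to $\mathbf d$. Put $F=\frac1K\sum_kF^k$. This rule is feasible by convexity. It is complementary because Equation (1) is preserved by averaging. Finally,
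$$v(C)\ge\frac1K\sum_kc_k\max_{\mathbf p\in C}p_k\ge\frac1K\max_{\mathbf p\in C}\mathbf c\cdot\mathbf p.\qquad■$$
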